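\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{palatino}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hr}{H_{\rm rot}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{Single-input control of a quantum symmetric rotor:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a quantum symmetric rotor whose dipole lies on its symmetry axis, driven by one linearly polarized electric field. Chambrion and Pozzoli proved that the invariant sectors with quantum numbers $|k|\leq m$ are simultaneously approximately controllable, and that they determine the dynamics in all other sectors. We give a short proof of their theorem. It uses the periodicity of the free rotation and two commutator identities, and needs no spectral perturbation theory, no Galerkin estimate and no earlier controllability criterion.
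\end{abstract}

\section{Introduction}

\subsection{Physical model}
A quantum rigid body is described by a wave function $\psi\in L^2({\rm SO}(3))$, where the rotation group carries its Haar measure and the Euler angles $(\alpha,\beta,\gamma)$. Consider a symmetric molecule with rotational constants $A,C>0$ and a dipole of strength $\delta>0$ on its axis. In a field of real amplitude $u(t)$ directed along $z$, it obeys
\begin{equation}\label{eq:top}
\ii\dot\psi=(\Hr+uH_z)\psi,\qquad H_z=-\delta\cos\beta,
\end{equation}
where\footnote{In \cite[Eq.~(2)]{CP} the bracket has the factor $2A$, while the eigenvalues used there correspond to the factor $A$. Our statements cover both readings, since one passes to the factor $2A$ by replacing $(A,C)$ with $(2A,A+C)$.}
\[
\Hr=-A\left[\frac{1}{\sin\beta}\,\partial_\beta(\sin\beta\,\partial_\beta)
+\frac{\partial_\alpha^2+\partial_\gamma^2-2\cos\beta\,\partial_\alpha\partial_\gamma}{\sin^2\beta}\right]+(A-C)\,\partial_\gamma^2 .
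\]
For $u\in L^1([0,T],\mathbf{R})$ we write $\Upsilon^u_T$ for the unitary propagator of \eqref{eq:top} from time $0$ to time $T$.

We need only the following classical facts about the model \cite{GC,VMK}. The normalized Wigner functions $D_j^{k,m}$, indexed by the integers $k,m$ and $j\geq\max\{|k|,|m|\}$, form an orthonormal basis of $L^2({\rm SO}(3))$. They satisfy
\begin{align}
\Hr D_j^{k,m}&=\bigl(Aj(j+1)-(A-C)k^2\bigr)D_j^{k,m},\label{eq:spectrum}\\
\cos\beta\;D_j^{k,m}&=b_j^{k,m}D_{j-1}^{k,m}+a_j^{k,m}D_j^{k,m}+b_{j+1}^{k,m}D_{j+1}^{k,m},\label{eq:recurrence}
\end{align}
where the term in $D_{j-1}^{k,m}$ is absent for the lowest $j$, $a_0^{0,0}=0$, and for $j\geq1$
\begin{equation}\label{eq:ab}
a_j^{k,m}=\frac{km}{j(j+1)},\qquad
b_j^{k,m}=\frac{\sqrt{(j^2-k^2)(j^2-m^2)}}{j\sqrt{4j^2-1}}.
\end{equation}
The control problem is to decide which states can be approached from a given one by a suitable choice of $u$.

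\subsection{Contribution and main results}
For $n=(k,m)\in\mathbf{Z}^2$, let the \emph{sector} $\cH_n=\cH_{k,m}$ be the closed span of the functions $D_j^{k,m}$ as $j$ varies, and let $p_n$ be the orthogonal projection onto it. The sectors are infinite-dimensional and pairwise orthogonal. Set
\[
\cN=\{(k,m)\in\mathbf{Z}^2: |k|\leq m\},\qquad
\cH=\bigoplus_{n\in\cN}\cH_n,\qquad
\mathcal{G}=\cH^\perp=\bigoplus_{n\notin\cN}\cH_n .
\]
Our contribution is a new proof of the main theorem of Chambrion and Pozzoli \cite[Theorem~1]{CP}, stated here with its subspaces made explicit.

\begin{theorem}\label{thm:main}
Let $A,C,\delta>0$.
\begin{itemize}
\item[(i)] Every propagator of \eqref{eq:top} preserves each sector, and hence $\cH$ and $\mathcal{G}$. The dynamics in $\cH$ determine those in $\mathcal{G}$: for each $(k',m')\notin\cN$ there are $(k,m)\in\cN$ and a unitary map $S:\cH_{k,m}\to\cH_{k',m'}$ such that, for all $T>0$ and $u\in L^1([0,T],\mathbf{R})$,
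\begin{equation}\label{eq:related}
\Upsilon^u_T\,S=e^{\ii T(A-C)(k'^2-k^2)}\,S\,\Upsilon^u_T\quad\text{on }\cH_{k,m}.
\end{equation}
\item[(ii)] Let $\psi_0,\psi_1\in\cH$ satisfy $\|p_n\psi_0\|=\|p_n\psi_1\|$ for all $n\in\cN$, and let $\epsilon>0$. Then $\|\Upsilon^u_T\psi_0-\psi_1\|<\epsilon$ for some $T>0$ and $u\in L^1([0,T],\mathbf{R})$.
\end{itemize}
\end{theorem}

The same argument gives the refinement \cite[Proposition~2]{CP}, with controls of arbitrarily small amplitude.

\begin{proposition}\label{prop:regular}
Let $\ell\geq0$ be an integer and let $\eta>0$. If the states in Theorem~\ref{thm:main}(ii) belong to $D(\Hr^\ell)$, then the error can be made smaller than $\epsilon$ in the graph norm of $\Hr^\ell$, using a polynomial control with $|u|\leq\eta$ on $[0,T]$.
\end{proposition}

\subsection{A brief survey of the literature}
The control of molecular rotation is reviewed in \cite{KLS}. With three orthogonal fields, the linear molecule was treated in \cite{BCS} and the symmetric molecule in \cite{BPS}. For one field, the only proof of Theorem~\ref{thm:main} known to us is that of \cite{CP}.

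\subsubsection{Obstructions to controllability}
The conservation of $k$ for a dipole on the symmetry axis is discussed in \cite{BPS}, and the relations \eqref{eq:related} are from \cite{CP}. This is the easy half of the theorem, and we prove it as in \cite{CP}.

\subsubsection{Averaging and degenerate transitions}
A weak periodic field acts, to leading order, only on the transitions with which it resonates. See \cite{Ch} for a proof in infinite dimension. For the rotor, the transition from $j-1$ to $j$ has the frequency $2Aj$ in every sector, so frequency alone cannot select a sector.

In \cite{CP} a static field is added to split these frequencies. The eigenvalues and eigenvectors are followed by analytic perturbation theory \cite{Kato}, and the gaps are expanded to second order. The proof then relies on the theory of non-resonant chains of connectedness \cite{BCCS} and on an approximation result from \cite{CS}. The refinement to graph norms uses \cite{BCC}.

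Degenerate transitions can also be separated by commutators, as in the Lie--Galerkin method of Boscain, Caponigro and Sigalotti \cite{BCS}. This is the closest precedent for our argument. In the proof of \cite[Lemma~3.2]{BCS}, iterated commutators and a Vandermonde matrix separate the values of $|m|$ for the linear molecule, which is essentially the case $k=0$ of our algebraic step. Producing polynomials in a coupling constant by commutators is also a basic idea of ensemble control \cite{KL}. Recurrence of the free evolution and Lie algebras on finite-dimensional invariant subspaces are familiar tools as well; see \cite{KZS,Keyl,Lo}.

\subsubsection{Novelty of the contribution}
The simplification comes from two observations.

First, after the time $\pi/A$ the free evolution is a scalar on each sector. This is the well-known rotational revival, which physicists use to make repeated pulses add up (see, e.g., \cite{AAL}). It reduces averaging to the limit $({\rm Id}+X/N+O(N^{-2}))^N\to e^X$, which holds in operator norm for all sectors at once.

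Second, the sectors are already distinguished by the unperturbed coefficients \eqref{eq:ab}. The numbers $km$ and $k^2+m^2$, which \cite{CP} extracts from the first- and second-order shifts of the spectrum, can be read off from two commutators.

Apart from \eqref{eq:spectrum}--\eqref{eq:ab} and elementary analysis and linear algebra, we use only the Dyson series and the fact that the generators of a closed matrix group form a Lie algebra.

\subsection{Content of the paper}
Section~\ref{sec:averaging} contains the averaging estimate and Section~\ref{sec:test} the commutator argument. They are combined in Section~\ref{sec:proof} to prove Theorem~\ref{thm:main}, and in Section~\ref{sec:regular} to prove Proposition~\ref{prop:regular}.

\section{Simultaneous approximate controllability: a periodic approach}

\subsection{Averaging over one period}\label{sec:averaging}
Let $H_0$ be a self-adjoint operator and $H_1$ a bounded operator on a Hilbert space, and put $H_1(t)=e^{\ii tH_0}H_1e^{-\ii tH_0}$. Iterating Duhamel's formula expresses the propagator of $\ii\dot\psi=(H_0+uH_1)\psi$ as the Dyson series
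\begin{equation}\label{eq:dyson}
e^{\ii TH_0}\Upsilon^u_T={\rm Id}+\sum_{r\geq1}(-\ii)^r\!\!\int_{0\leq t_1\leq\dots\leq t_r\leq T}\!\!u(t_r)H_1(t_r)\cdots u(t_1)H_1(t_1)\,dt_1\cdots dt_r .
\end{equation}
The integrals are taken in the strong sense, and the $r$-th term has norm at most $(\|H_1\|\,\|u\|_{L^1})^r/r!$.

\begin{lemma}\label{lem:averaging}
Suppose that $Z=e^{-\ii\tau H_0}$ commutes with $H_1$ for some $\tau>0$. Let $f$ be a continuous, real, $\tau$-periodic function, and set
\[
M_f=\int_0^\tau f(t)H_1(t)\,dt,\qquad \kappa=\|H_1\|\int_0^\tau|f(t)|\,dt .
\]
Then $\bigl\|\Upsilon^{f/N}_{N\tau}-Z^Ne^{-\ii M_f}\bigr\|\leq\kappa^2e^{\kappa}/N$ for every integer $N\geq1$.
\end{lemma}

\begin{proof}
Let $X=Z^{-1}\Upsilon^{f/N}_\tau$ and $Y=e^{-\ii M_f/N}$. The Dyson series of $X$ and the exponential series of $Y$ both begin with ${\rm Id}-\ii M_f/N$, and their $r$-th terms have norm at most $(\kappa/N)^r/r!$. Hence $\|X\|,\|Y\|\leq e^{\kappa/N}$ and $\|X-Y\|\leq(\kappa/N)^2e^{\kappa/N}$. By telescoping, $\|X^N-Y^N\|\leq\kappa^2e^\kappa/N$. Finally, $f$ is periodic and the unitary $Z$ commutes with $X$, so $\Upsilon^{f/N}_{N\tau}=(ZX)^N=Z^NX^N$.
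\end{proof}

\subsection{A finite-dimensional simultaneous controllability test}\label{sec:test}
Let $V=\bigoplus_nV_n$ be a finite orthogonal sum, where $V_n$ has an orthonormal basis $(e_j^n)_{m_n\leq j\leq J}$ with $0\leq m_n<J$. For $m_n<j\leq J$, let $E_j^n$ be the operator that sends $e_{j-1}^n$ to $e_j^n$ and all other basis vectors to $0$. Given real numbers $a_j^n$ and positive numbers $b_j^n$ (the latter for $j>m_n$), define
\begin{equation}\label{eq:QR}
Qe_j^n=a_j^ne_j^n,\qquad R_j=\sum_{n:\,m_n<j}b_j^nE_j^n ,
\end{equation}
and consider the self-adjoint operators
\begin{equation}\label{eq:M}
M=c_0Q+\sum_{j=1}^J\bigl(c_jR_j+\bar c_jR_j^*\bigr),\qquad c_0\in\mathbf{R},\quad c_1,\dots,c_J\in\mathbf{C}.
\end{equation}

\begin{lemma}\label{lem:test}
Suppose that, for each $j=1,\dots,J$, the map
\begin{equation}\label{eq:pair}
n\longmapsto\bigl(a_j^n-a_{j-1}^n,\ b_j^n\bigr)
\end{equation}
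is injective on $\{n:m_n<j\}$. Then every element of $\prod_n{\rm SU}(V_n)$ is a limit of finite products of operators $e^{-\ii M}$ with $M$ of the form \eqref{eq:M}.
\end{lemma}

\begin{proof}
The finite products form a group, since $-M$ is again of the form \eqref{eq:M}. Let $K\subset{\rm U}(V)$ be its closure. As for any closed matrix group,
$\mathfrak{k}=\{X:e^{tX}\in K\text{ for all }t\in\mathbf{R}\}$
is a real vector space closed under commutators \cite[Theorem~3.20]{Hall}. The complex Lie algebra $\mathfrak{L}=\mathfrak{k}+\ii\mathfrak{k}$ is closed under adjoints, and its skew-adjoint part is $\mathfrak{k}$. It contains every operator \eqref{eq:M}, hence $Q$, $R_j$ and $R_j^*$.

Fix $j$. The diagonal operator $[R_j,R_j^*]$ has the entry $(b_j^n)^2$ at $e_j^n$ and the entry $-(b_j^n)^2$ at $e_{j-1}^n$, whenever $m_n<j$. Therefore
\[
[Q,E_j^n]=(a_j^n-a_{j-1}^n)\,E_j^n,\qquad
\bigl[[R_j,R_j^*],E_j^n\bigr]=2(b_j^n)^2\,E_j^n .
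\]
So the $E_j^n$ are common eigenvectors of the maps $[Q,\cdot\,]$ and $[[R_j,R_j^*],\cdot\,]$, both of which preserve $\mathfrak{L}$.

Now fix $n$ with $m_n<j$. For each other such index $n'$, the hypothesis says that one of these two maps, call it $L$, has an eigenvalue $\lambda$ at $E_j^{n'}$ different from its eigenvalue at $E_j^n$. Then $L-\lambda$ kills $E_j^{n'}$ but not $E_j^n$. Applying all these maps in turn to $R_j$ leaves a nonzero multiple of $E_j^n$.

Thus $\mathfrak{L}$ contains every $E_j^n$ and its adjoint. For fixed $n$, these are the matrix units next to the diagonal, and they generate $\mathfrak{sl}(V_n)$. Hence $\bigoplus_n\mathfrak{su}(V_n)\subset\mathfrak{k}$, and exponentiating gives $\prod_n{\rm SU}(V_n)\subset K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We take $H_0=\Hr$ and $H_1=H_z$ in Section~\ref{sec:averaging}.

\begin{proof}[Proof of (i)]
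By \eqref{eq:spectrum} and \eqref{eq:recurrence}, each sector is preserved by $e^{-\ii t\Hr}$ and $H_z$. By \eqref{eq:dyson}, it is preserved by the propagators.

Every $(k',m')\in\mathbf{Z}^2$ equals $\pm(k,m)$ or $\pm(m,k)$ for some $(k,m)\in\cN$. Define $SD_j^{k,m}=D_j^{k',m'}$. The two sectors have the same coefficients \eqref{eq:ab}, so $H_zS=SH_z$. By \eqref{eq:spectrum}, $e^{-\ii t\Hr}S=e^{\ii t(A-C)(k'^2-k^2)}Se^{-\ii t\Hr}$. Inserting these identities in \eqref{eq:dyson} gives \eqref{eq:related}.
\end{proof}

\begin{proof}[Proof of (ii)]
We work in $\cH$ and absorb the factor $-\delta$ into the control, so that $H_z=\cos\beta$. For $n=(k,m)\in\cN$, put $m_n=m$ and $e_j^n=D_j^{k,m}$, and take $a_j^n,b_j^n$ from \eqref{eq:ab}. Note that $b_j^n>0$ for $j>m_n$. Formula \eqref{eq:QR} then defines bounded operators $Q,R_1,R_2,\dots$ on $\cH$.

For $J\geq1$, consider the finite-dimensional space
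\[
V=\bigoplus_{n\in\cN,\ m_n<J}V_n,\qquad V_n={\rm span}\{e_j^n:m_n\leq j\leq J\}.
\]
Let $P$ be the orthogonal projection onto $V$, and let $\rho_i=\psi_i-P\psi_i$ for $i=0,1$. Fix $J$ so large that $\|\rho_0\|+\|\rho_1\|<\epsilon/4$. Let $\mathcal{W}$ be the set of finite products of the unitary operators $e^{-\ii M}$ on $\cH$, with $M$ of the form \eqref{eq:M}.

\medskip\noindent
\textbf{Step 1: every $W\in\mathcal{W}$ is a strong limit of propagators.}
Let $\tau=\pi/A$. Since $j(j+1)$ is even, $Z=e^{-\ii\tau\Hr}$ acts on $\cH_{k,m}$ as the scalar $\zeta^{k^2}$, where $\zeta=e^{\ii\tau(A-C)}$. In particular, $Z$ commutes with $H_z$. By \eqref{eq:spectrum} and \eqref{eq:recurrence}, on each basis vector we have
\[
e^{\ii t\Hr}H_ze^{-\ii t\Hr}=Q+\sum_{j\geq1}\bigl(e^{2\ii Ajt}R_j+e^{-2\ii Ajt}R_j^*\bigr).
\]
Hence the operator \eqref{eq:M} equals $M_f$ for the real $\tau$-periodic function
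\[
f(t)=\frac1\tau\Bigl(c_0+\sum_{j=1}^J\bigl(c_je^{-2\ii Ajt}+\bar c_je^{2\ii Ajt}\bigr)\Bigr).
\]
Since $|\zeta|=1$, there is a sequence of integers $N\to\infty$ along which $\zeta^N\to1$, and so $Z^N\to{\rm Id}$ strongly. By Lemma~\ref{lem:averaging}, $\Upsilon^{f/N}_{N\tau}\to e^{-\ii M}$ strongly along this sequence. Products are obtained by concatenating controls, because multiplication is strongly continuous on bounded sets of operators.

\medskip\noindent
\textbf{Step 2: every $U\in\prod_n{\rm SU}(V_n)$ is a limit of restrictions $W|_V$ with $W\in\mathcal{W}$.}
The operators \eqref{eq:M} preserve $V$, so it suffices to check the hypothesis of Lemma~\ref{lem:test}. For $j=1$ the only index is $n=(0,0)$. For $j\geq2$ and $|k|\leq m<j$,
\[
a_j^n-a_{j-1}^n=\frac{-2km}{(j-1)j(j+1)},\qquad
(b_j^n)^2=\frac{j^4-j^2(k^2+m^2)+(km)^2}{j^2(4j^2-1)} .
\]
The pair \eqref{eq:pair} therefore determines $km$ and $k^2+m^2$, and hence $(m+k)^2$ and $(m-k)^2$. Since $m\pm k\geq0$, it determines $(k,m)$.

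\medskip\noindent
\textbf{Step 3: conclusion.}
As $\dim V_n\geq2$, the group ${\rm SU}(V_n)$ is transitive on the unit sphere of $V_n$. So we can choose $U\in\prod_n{\rm SU}(V_n)$ such that, for each $n$, the vectors $Up_nP\psi_0$ and $p_nP\psi_1$ are nonnegative multiples of one unit vector. We have $\|p_nP\psi_i\|^2=\|p_n\psi_i\|^2-\|p_n\rho_i\|^2$ and $\|p_n\psi_0\|=\|p_n\psi_1\|$. Using $(x-y)^2\leq|x^2-y^2|$ for $x,y\geq0$, we get
\begin{equation}\label{eq:match}
\|UP\psi_0-P\psi_1\|^2\leq\sum_n\bigl|\,\|p_n\rho_0\|^2-\|p_n\rho_1\|^2\bigr|\leq\bigl(\|\rho_0\|+\|\rho_1\|\bigr)^2 .
\end{equation}
By Step 2 there is $W\in\mathcal{W}$ with $\|(W-U)P\psi_0\|<\epsilon/2$. Then
\begin{equation}\label{eq:final}
\|W\psi_0-\psi_1\|\leq\|(W-U)P\psi_0\|+\|UP\psi_0-P\psi_1\|+\|W\rho_0\|+\|\rho_1\|<\epsilon .
\end{equation}
By Step 1, the inequality $\|W\psi_0-\psi_1\|<\epsilon$ persists when $W$ is replaced by a suitable propagator.
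\end{proof}

\subsection{Proof of Proposition \ref{prop:regular}}\label{sec:regular}
The eigenvalue in \eqref{eq:spectrum} lies between $\min\{A,C\}\,j(j+1)$ and $\max\{A,C\}\,j(j+1)$. On $\cH\cap D(\Hr^\ell)$, the graph norm is therefore equivalent to the Hilbert norm
\[
\Bigl\|\sum_{n,j}x_j^ne_j^n\Bigr\|_\ell^2=\sum_{n,j}(1+j)^{4\ell}|x_j^n|^2 .
\]
We repeat the proof of (ii) in this norm, choosing $J$ so that $\|\rho_0\|_\ell+\|\rho_1\|_\ell<\epsilon/4$.

In the new norm $\Hr$ is still self-adjoint. The operator $H_z$ is still bounded, because it is tridiagonal with bounded entries and consecutive weights have a bounded ratio. So Lemma~\ref{lem:averaging} applies, and by \eqref{eq:dyson} the propagators $\Upsilon^{f/N}_{N\tau}$ are bounded uniformly in $N$. Step 1 thus holds as written. Step 2 is finite-dimensional and does not depend on the norm.

In Step 3, choose $U$ as before. The basis vectors in $V$ have $j\leq J$, and all other basis vectors of $\cH$ have $j\geq J$. Hence \eqref{eq:match} gives
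\[
\|UP\psi_0-P\psi_1\|_\ell\leq(1+J)^{2\ell}\bigl(\|\rho_0\|+\|\rho_1\|\bigr)\leq\|\rho_0\|_\ell+\|\rho_1\|_\ell .
\]
On the orthogonal complement of $V$ in $\cH$, the operator \eqref{eq:M} reduces to $c_0Q$. So each $W\in\mathcal{W}$ multiplies the basis vectors there by phases, and $\|W\rho_0\|_\ell=\|\rho_0\|_\ell$. This proves \eqref{eq:final} in the norm $\|\cdot\|_\ell$.

The resulting control is a concatenation of finitely many functions $f/N$, and each $N$ can be taken as large as we like. We may therefore assume that $\sup|u|<\eta$. By the Weierstrass theorem, such a piecewise continuous function is an $L^1$ limit of polynomials bounded by $\eta$ on $[0,T]$. By \eqref{eq:dyson}, the map $u\mapsto\Upsilon^u_T\psi_0$ is continuous from $L^1$ to the norm $\|\cdot\|_\ell$, so one of these polynomials also achieves the required accuracy. \qed

\section{Conclusion}
The single-input controllability of the symmetric rotor follows from the revival of its free evolution and from the fact that, at each transition frequency, two numbers built from the dipole matrix distinguish the sectors with $|k|\leq m$. The controls in the proof of Theorem~\ref{thm:main} are weak trigonometric pulses at the unperturbed frequencies. We have not estimated the number of pulses, so the argument gives no bound on the control time.

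\end{document}
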